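\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Emin}{\mathcal{E}_{\min}}
\newcommand{\bsup}{\hat{\beta}_{sup}}
\newcommand{\bsemi}{\hat{\beta}_{semi}}
\newcommand{\hS}{\hat{\Sigma}}

\begin{document}
\begin{frontmatter}
\title{The Worst-Case Price of Implicit Constraints in Semi-supervised Least Squares Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much squared loss the implicitly constrained least squares (ICLS) classifier of Krijthe and Loog can lose to its supervised counterpart. With one feature of known density and no intercept, ICLS is never worse, and its authors suggested that on average this may hold in general. We show that it does not, and find the guarantee that replaces it. Suppose that the feature distribution is known, that there are $d\ge2$ coefficients and $L$ labeled objects, and that the minimum norm supervised solution has expected excess risk at most $\varepsilon>0$. Up to universal constants, the largest possible expected excess risk of ICLS is then
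\[
\min\Big\{1,\ \min\{\sqrt{d\varepsilon},\,\varepsilon^{1/4}\}+\frac dL\Big\}.
\]
The upper bound holds with or without an intercept, while the matching examples have none. For at least three features and large $L$, the dependence on $\varepsilon$ is also attained with an intercept and balanced classes. With a fixed number $U\ge3$ of unlabeled objects, the risk on new objects admits no bound in terms of $\varepsilon$, already for two features without intercept.
\end{abstract}
\end{frontmatter}

\section{Introduction}
We consider the question of how robust a semi-supervised classifier becomes when it only uses constraints that are certain to be true. Implicitly constrained least squares (ICLS), proposed by Krijthe and Loog \cite{KL}, is such a classifier. It collects the least squares solutions belonging to all soft labelings of the unlabeled objects and selects the one that best fits the $L$ labeled objects. Because the true labeling is among the candidates, the solution we are after is never excluded.

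Krijthe and Loog prove that ICLS never has a higher risk than the supervised classifier if there is one feature, its density is known and there is no intercept. Encouraged by experiments on sixteen datasets, they suggest in their discussion that, without these restrictions, ICLS may still be no worse on average.

The goal of this work is to establish how far their guarantee can be extended. We keep the feature distribution known and ask: if the supervised classifier has expected excess risk at most $\varepsilon$, how large can that of ICLS be? In their setting it is at most $\varepsilon$. From two features on, apart from a term $d/L$ for $d$ coefficients, the answer is the \emph{square root} of $\varepsilon$ in fixed dimension and its \emph{fourth root} in high dimension. For instance, for every $L$ there is a problem with two features and no intercept on which the supervised excess risk is at most $1/L$ and that of ICLS is of order $1/\sqrt L$. For $L^{1/3}\le d\le L$, the familiar rate $d/L$ can turn into $(d/L)^{1/4}$.

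Our contributions, all concerning expected squared loss, are
\begin{itemize}
\item A guarantee for ICLS in any dimension, with or without intercept, for every known feature distribution with an invertible second moment matrix (Theorem~\ref{th:upper}), and a version for the loss on a finite dataset (Corollary~\ref{cor:trans})
\item Examples without intercept that match this guarantee up to a universal factor for all $d\ge2$, $L$ and $\varepsilon$, and match its leading constant in one regime (Theorem~\ref{th:lower})
\item A proof that, for at least three features and large $L$, both roots remain with an intercept, balanced classes and a known class prior (Theorem~\ref{th:intercept})
\item An example with two features showing that no such guarantee holds on new objects when the number $U\ge3$ of unlabeled objects is fixed (Theorem~\ref{th:finite})
\end{itemize}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:overview} explains the two roots informally, and Section~\ref{sec:method} gives the definitions and a device used in the examples. The matching bounds are proved in Section~\ref{sec:theory}. Section~\ref{sec:practical} treats the intercept and limited unlabeled data, after which we discuss the results and conclude.

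\section{Related Work}\label{sec:related}
Our question connects work on safe semi-supervised learning with work on least squares under convex constraints.

\subsection*{Safe Semi-supervised Learning}
Besides \cite{KL}, the closest work is \cite{KLproj}, which views ICLS as a projection of the supervised solution onto the constraint set, in a metric given by the labeled objects. It shows that if the metric is instead given by all objects, the loss on those objects never increases. The authors note that this proof does not cover ICLS, for which their evidence of robustness is empirical. We use their projection viewpoint throughout.

\subsection*{Semi-supervised Least Squares}
The estimators of \cite{Azriel,CC} are asymptotically no worse than supervised least squares for a fixed distribution. That asymptotic guarantees of this kind can fail in finite samples is shown, for estimating a mean, in \cite{Mani}. These works concern procedures other than ICLS.

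\subsection*{Constrained Least Squares}
Least squares over a convex set can be suboptimal. This is shown in \cite{Chatterjee} for a specially designed set and in \cite{VZ} for Euclidean balls under random design. In the Gaussian sequence model, \cite{AlGhattas} constructs nested correct constraints of which the tighter one gives the higher risk. In our problem the constraint set cannot be chosen, as it is dictated by the feature distribution, and the competitor is unconstrained least squares on the same problem.

Rare objects of high leverage are a known source of lower bounds \cite{Shamir,VZ}, and we borrow this idea. The new difficulty is that they must harm ICLS while leaving the supervised classifier accurate. In the upper bound we control an empirical norm from below through a Lipschitz function, as in the small-ball method \cite{KM}.

\section{Why Correct Constraints Can Hurt}\label{sec:overview}
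On the labeled objects, ICLS is always at least as close to the optimal linear model as the supervised solution is. Two square roots are lost in turning this into a statement about new objects.

The first is lost in going from the labeled objects to new ones. Consider a feature of size $1$ on most objects, whose second moment is $1/\kappa$ because of rare large values. Relabeling changes its coefficient by about $\kappa$. Such a change costs $\kappa^2$ on the labeled objects, but $\kappa$ in risk. ICLS accepts this trade whenever it gains $\kappa^2$ elsewhere in the sample.

The second is lost in the opposite direction. To fit a rare object, the supervised classifier can use a feature that only such objects have, which costs almost no risk. It may then gain $\kappa^2$ on the sample while having an excess risk of only $\kappa^4$. If the constraints forbid this harmless way of overfitting, ICLS makes the expensive trade instead.

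\section{Method}\label{sec:method}

\subsection{Supervised Least Squares Classification}
Let $(X,Y)$ have distribution $P$ on $\mathbb R^d\times\{0,1\}$, with $\Sigma=\E[XX^T]$ finite and invertible. An intercept, if present, is a constant coordinate of $X$. We write $\|z\|_A^2=z^TAz$, and $e_1,\dots,e_d$ for the standard basis. The risk $\E(X^T\beta-Y)^2$ is minimized by $\beta^*=\Sigma^{-1}\E[XY]$, and the excess risk of $\beta$ is
\[
\Ex(\beta)=\|\beta-\beta^*\|_\Sigma^2 .
\]
The labeled objects $(x_i,y_i)$ are $L$ independent draws from $P$, collected in $\X$ and $\mathbf y$. Put
\[
\hS=\tfrac1L\X^T\X,\qquad g=\tfrac1L\X^T\mathbf y,\qquad \hat R(\beta)=\tfrac1L\|\X\beta-\mathbf y\|^2 .
\]
Following \cite{KL}, the supervised solution $\bsup=\hS^+g$ uses the pseudo-inverse. It is the minimizer of $\hat R$ of smallest norm, lies in the span of the $x_i$, and satisfies
\begin{equation}\label{eq:basic}
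\hS\bsup=g,\qquad \|\bsup\|_{\hS}\le1,\qquad \hat R(\beta)=\hat R(\bsup)+\|\beta-\bsup\|_{\hS}^2 .
\end{equation}

\subsection{Implicitly Constrained Least Squares Classification}
Let $\X_e$ be the design matrix extended with $U$ independent unlabeled objects. The ICLS solution $\bsemi$ minimizes $\hat R$ over
\[
\C_U=\Big\{(\X_e^T\X_e)^+\X_e^T\begin{bmatrix}\mathbf y\\ \mathbf y_u\end{bmatrix}:\mathbf y_u\in[0,1]^U\Big\}.
\]
When the feature distribution is known, as in Theorem 1 of \cite{KL}, this set is replaced by
\[
\C=\big\{\Sigma^{-1}\E[Xq(X)]\ :\ q:\mathbb R^d\to[0,1]\text{ measurable}\big\},
\]
which is compact, convex and contains $\beta^*$. We use $\C$ unless stated otherwise. Our results hold for every measurable way of breaking ties. In particular, the lower bounds are proved for $\Emin$, the \emph{smallest} excess risk among the constrained minimizers of $\hat R$.

\subsection{Remote Objects}
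Objects that are very rare and very far away change $\Sigma$ and little else. To use them conveniently, define a \emph{limit problem} as a finitely supported distribution $P_0$ together with a positive definite matrix $S\succeq\E_0[XX^T]$. In a limit problem, samples and expectations come from $P_0$, but $S$ replaces $\Sigma$ in the formulas for $\beta^*$, $\Ex$ and $\C$.

\begin{lemma}\label{lem:remote}
For every limit problem and every $L$ there are finitely supported distributions $P_\delta$ such that, as $\delta\to0$, $\E\,\Ex(\bsup)$ converges to its value in the limit problem, and $\liminf\E\,\Emin$ is at least its value in the limit problem.
\end{lemma}
\begin{proof}
Write $S-\E_0[XX^T]=\frac1d\sum_{k=1}^dh_kh_k^T$. Let $P_\delta$ draw from $P_0$ with probability $1-\delta$, and otherwise return $(h_k/\sqrt\delta,0)$ with $k$ uniform. Its second moment matrix tends to $S$, and $\E_\delta[Xq(X)]\to\E_0[Xq(X)]$ uniformly in $q$. So $\beta^*$ converges, $\Ex$ converges uniformly on bounded sets, and $\C$ converges in Hausdorff distance. For each of the finitely many samples from $P_0$, limit points of constrained minimizers are therefore constrained minimizers in the limit problem. This gives the second claim.

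Samples containing an added object have probability at most $L\delta$, so the first claim follows if $\bsup$ stays bounded on them. Fix which atoms are drawn. Their span does not depend on $\delta$, and for $\delta\le1$ the matrix $\hS$ dominates its value at $\delta=1$, which is positive definite on that span. Boundedness now follows from $\|\bsup\|_{\hS}\le1$.
\end{proof}

\section{Theoretical Results}\label{sec:theory}

\subsection{A Guarantee in Every Dimension}
\begin{theorem}\label{th:upper}
Let the feature distribution be known and let $\E\,\Ex(\bsup)\le\varepsilon$. Then $\Ex(\bsemi)\le1$ for every sample, and
\[
\sqrt{\E\,\Ex(\bsemi)}\le\sqrt{\rho/2}+\sqrt\varepsilon+4\sqrt{d/L},
\]
where $\rho=\min\big\{\sqrt{d\varepsilon},\ ((1+d/L)\varepsilon)^{1/4}\big\}$.
\end{theorem}
\begin{proof}
Put $u=\bsup-\beta^*$ and $\Delta=\bsemi-\beta^*$. We first show that
\begin{equation}\label{eq:insample}
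\E\|u\|_{\hS}\le\rho .
\end{equation}
We have $\|u\|_{\hS}^2\le\operatorname{tr}(\Sigma^{-1}\hS)\|u\|_\Sigma^2$, and the trace has mean $d$. By Cauchy--Schwarz, $\E\|u\|_{\hS}\le\sqrt{d\varepsilon}$. Next, using $\hS u=g-\hS\beta^*$ twice,
\[
\|u\|_{\hS}^2=u^Tg-\beta^{*T}(g-\hS\beta^*).
\]
The last term has mean zero. Moreover, $\E\|g\|_{\Sigma^{-1}}^2\le\|\beta^*\|_\Sigma^2+d/L\le1+d/L$. Hence $\E\|u\|_{\hS}^2\le\sqrt{(1+d/L)\varepsilon}$, and \eqref{eq:insample} follows.

We now use the constraints. Let $q$ be a labeling that produces $\bsemi$. Since $|q(X)-Y|\le1$, every $z\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:l1}
z^T\Sigma\Delta=\int x^Tz\,(q(x)-y)\,\mathrm dP\le\int|x^Tz|\,\mathrm dP .
\end{equation}
The right side is at most $\|z\|_\Sigma$, so $z=\Delta$ gives $\Ex(\bsemi)\le1$. Define
\[
D=\sup_{\|z\|_\Sigma\le1}\Big|\int|x^Tz|\,\mathrm dP-\frac1L\sum_{i=1}^L|x_i^Tz|\Big| .
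\]
Let $\sigma_i$ be independent uniform signs. Symmetrization, and contraction for a $1$-Lipschitz function vanishing at zero, each cost at most a factor $4$ in the second moment of such a supremum \cite[Lemma 6.3 and Theorem 4.12]{LT}. Thus
\[
\E D^2\le4\,\E\sup_{\|z\|_\Sigma\le1}\Big(\frac1L\sum_i\sigma_i|x_i^Tz|\Big)^2\le16\,\E\Big\|\frac1L\sum_i\sigma_ix_i\Big\|_{\Sigma^{-1}}^2=\frac{16d}L .
\]

Moving from $\bsemi$ towards $\beta^*$ stays in $\C$ and cannot decrease $\hat R$. By \eqref{eq:basic},
\begin{equation}\label{eq:proj}
\|\Delta\|_{\hS}^2\le u^T\hS\Delta .
\end{equation}
For $w=2\Delta-u$ this says that $\|w\|_{\hS}\le\|u\|_{\hS}$. As $\frac1L\sum_i|x_i^Tw|\le\|w\|_{\hS}$, inequality \eqref{eq:l1} gives $w^T\Sigma\Delta\le\|u\|_{\hS}+D\|w\|_\Sigma$. Substituting $\Delta=(w+u)/2$,
\[
\|w\|_\Sigma^2\le2\|u\|_{\hS}+(2D+\|u\|_\Sigma)\|w\|_\Sigma .
\]
It follows that $\|w\|_\Sigma\le(2\|u\|_{\hS})^{1/2}+2D+\|u\|_\Sigma$, and so
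\[
\|\Delta\|_\Sigma\le(\|u\|_{\hS}/2)^{1/2}+\|u\|_\Sigma+D .
\]
Minkowski's inequality and \eqref{eq:insample} complete the proof.
\end{proof}

The same argument applies to the loss on a given dataset, the criterion of \cite{KLproj}.

\begin{corollary}\label{cor:trans}
Fix $L+U$ objects and their labels, with $\X_e^T\X_e$ invertible, and let $P$ be uniform on them. If the labels of a uniformly random subset of size $L$ are revealed, the conclusion of Theorem~\ref{th:upper} holds for ICLS with constraint set $\C_U$.
\end{corollary}
\begin{proof}
The set $\C_U$ is convex and $\beta^*\in\C_U\subseteq\C$. The means of $\hS$ and $g$ are unchanged. Independence was only used to bound the means of $\|g\|_{\Sigma^{-1}}^2$ and $D^2$, which are convex in the vector counting how often each object is drawn. Sampling without replacement does not increase such means, by Hoeffding's argument \cite{Hoeffding}: draw $L$ times with replacement and complete the distinct objects at random to a set of size $L$. Given this set, the mean count vector is its indicator, and Jensen's inequality applies.
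\end{proof}

\subsection{The Guarantee Is Sharp}
Let $\Phi(\varepsilon,d,L)$ be the supremum of $\E\,\Ex(\bsemi)$ over all $P$ for which $\E\,\Ex(\bsup)\le\varepsilon$, the feature distribution being known.

\begin{theorem}\label{th:lower}
There is a universal $c>0$ such that for all $d\ge2$, $L\ge1$ and $\varepsilon>0$,
\[
c\Psi\le\Phi(\varepsilon,d,L)\le48\Psi,\qquad \Psi=\min\Big\{1,\ \min\{\sqrt{d\varepsilon},\varepsilon^{1/4}\}+\frac dL\Big\}.
\]
If $d\to\infty$, $d^2\varepsilon\to0$ and $\varepsilon L^2/d\to\infty$, then $\Phi(\varepsilon,d,L)=(\frac12+o(1))\sqrt{d\varepsilon}$.
\end{theorem}

The proof uses three limit problems without intercept. In the first, ICLS assigns the wrong label to every kind of object that is missing from the labeled sample.

\begin{lemma}\label{lem:missing}
For all $d\ge2$, $L\ge1$ and $\varepsilon>0$, we have $\Phi(\varepsilon,d,L)\ge\frac18\min\{1,d/L\}$.
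\end{lemma}
\begin{proof}
Let $0<\tau\le\frac12$. Give $z_j=e_1+\tau e_j$ probability $p_j=1/(2\max\{d,L\})$ for $j=2,\dots,d$, and give $z_1=e_1$ the remaining probability $p_1$. All have label $1$. With $\mu=\E_0X$, take $S=\E_0[XX^T]+\frac{\tau}{1-\tau}\mu\mu^T$. The $z_j$ are linearly independent, so comparing their coefficients shows that $S\beta=\sum_jp_jq_jz_j$ is equivalent to
\[
z_j^T\beta=q_j-\tau\bar q\quad\text{for all }j,\qquad\text{where }\bar q=\textstyle\sum_jp_jq_j .
\]
In particular $\beta^*=(1-\tau)e_1$. The supervised solution is the orthogonal projection of $e_1$ onto the span of the sample. It lies within $\tau$ of $e_1$, so its excess risk is $O(\tau^2)$.

On $\C$, the residuals $1-q_i+\tau\bar q$ are all positive. If $z_j$ is not in the sample, lowering $q_j$ lowers every residual in the sample. Each minimizer thus has $q_j=0$ and $z_j^T\beta\le0$, which gives
\[
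\E\,\Emin\ge(1-\tau)^2\sum_{j\ge2}p_j(1-p_j)^L\ge(1-\tau)^2\frac{d-1}{4\max\{d,L\}} .
\]
Apply Lemma~\ref{lem:remote} and let $\tau\to0$.
\end{proof}

The second problem has three atoms and produces the square root.

\begin{lemma}\label{lem:two}
For all sufficiently small $\kappa>0$ there is a limit problem with $d=2$ such that, for all $L\ge1/\kappa$,
\[
\E\,\Ex(\bsup)=O(\kappa^2),\qquad \E\,\Emin\ge\kappa/64 .
\]
The implied constant is universal.
\end{lemma}
\begin{proof}
Give $e_1$ label $1$ and probability $\frac12$. Give $(s\kappa,1)$, for $s=\pm1$, label $0$ and probability $\frac14$ each. Take $S=\frac1{2(1-\kappa)}\operatorname{diag}(1,1/\kappa)$, which dominates $\E_0[XX^T]=\frac12\operatorname{diag}(1+\kappa^2,1)$. Then $\beta^*=(1-\kappa,0)$, and $\C$ consists of the vectors
\begin{equation}\label{eq:two}
(1-\kappa)\Big(q_1+\frac\kappa2(q_+-q_-),\ \frac\kappa2(q_++q_-)\Big),\qquad q_1,q_+,q_-\in[0,1].
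\end{equation}

Let $a$ be the fraction of the sample in class $1$, and $\bar s$ the mean of the signs in class $0$. If both classes are present,
\[
\bsup=\frac{a}{a+\kappa^2(1-a)(1-\bar s^2)}\,(1,-\kappa\bar s).
\]
Otherwise $\bsup\in\{0,e_1\}$. The excess risk is always at most $2$. For $a\in[\frac14,\frac34]$ it is at most $\kappa^2+\kappa\bar s^2$, and $\E[\bar s^2\mid a]\le4/L\le4\kappa$. Other values of $a$ have probability at most $2e^{-L/8}=O(\kappa^2)$. This proves the first bound.

By Chebyshev's inequality, with probability at least $\frac12$ both $|a-\frac12|$ and $|(1-a)\bar s|$ are at most $2/\sqrt L\le2\sqrt\kappa$. Assume this, and write $\beta=(1-\kappa r,\kappa t)$. By \eqref{eq:two}, points of $\C$ satisfy $0\le t\le1$ and $r+t\ge1$. For bounded $r$,
\begin{align*}
\hat R(\beta)/\kappa^2&=ar^2+(1-a)(\beta_1^2+t^2+2\bar s\beta_1t)\\
&=\tfrac12(1+r^2+t^2)+O(\sqrt\kappa).
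\end{align*}
The labeling $(q_1,q_+,q_-)=(1,1,0)$ gives $r=(1+\kappa)/2$ and $t=(1-\kappa)/2$. Since $\hat R\ge a\kappa^2r^2$, every minimizer has $r=O(1)$, and hence $r^2+t^2\le\frac12+O(\sqrt\kappa)$. So $r\le\frac34$ and $t\ge\frac14$, and its excess risk is at least $\kappa t^2/2\ge\kappa/32$.
\end{proof}

The third problem produces the fourth root. For $d\ge3$, put
\[
m=d-2,\qquad v_j=2\kappa e_1-e_2+e_j\quad(j=3,\dots,d).
\]
An object in direction $v_j$ can be fitted by making $\beta_j$ negative or by making $\beta_2$ positive. We first record what happens when the former is not allowed.

\begin{lemma}\label{lem:forced}
Let $a_1\ge a_0>0$ and $0\le a_2\le1$. If $\beta_j\ge-\kappa^2$ and
\begin{equation}\label{eq:forced}
a_1(\beta_1-1)^2+a_2\beta_2^2+(v_j^T\beta)^2\le(1+a_2)\kappa^2+\kappa^3,
\end{equation}
then $\beta_2\ge\kappa-O(\kappa^{3/2})$ for small $\kappa$, with constants depending only on $a_0$.
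\end{lemma}
\begin{proof}
The first term gives $\beta_1=1+O(\kappa)$. Suppose $\beta_2=(1-t)\kappa$ with $t\ge0$. Then $v_j^T\beta\ge\kappa(1+t-O(\kappa))>0$, so \eqref{eq:forced} implies $t=O(1)$. Divided by $\kappa^2$, the left side of \eqref{eq:forced} is now at least
\[
a_2(1-t)^2+(1+t)^2-O(\kappa)\ge1+a_2+t^2-O(\kappa).
\]
Hence $t=O(\sqrt\kappa)$.
\end{proof}

\begin{lemma}\label{lem:many}
Fix $\theta\in(0,\frac12]$. For all sufficiently small $\kappa>0$, all $d\ge3$ and all $L\ge1/\kappa$, there is a limit problem with
\begin{align*}
\E\,\Ex(\bsup)&\le4\theta^2(1+\theta)\kappa^2/m+O(\kappa^4),\\
\E\,\Emin&\ge\theta(1-\theta)^2\kappa-O(\kappa^{3/2}).
\end{align*}
The threshold for $\kappa$ and the implied constants depend only on $\theta$.
\end{lemma}
\begin{proof}
Give $e_1$ label $1$ and probability $\theta$. Give each $\sqrt L\,v_j$ label $0$ and probability $\theta/(mL)$. Give $e_2$ label $0$ and the remaining probability $p=1-\theta-\theta/L\ge\frac14$. Since
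\[
(v_j^T\beta)^2\le(1+\theta)\beta_j^2+\frac4\theta(4\kappa^2\beta_1^2+\beta_2^2),
\]
and $p/\kappa\ge p+4$ for small $\kappa$, we may take
\[
S=\operatorname{diag}\Big(\theta+16\kappa^2,\ \frac p\kappa,\ \frac{\theta(1+\theta)}m,\dots,\frac{\theta(1+\theta)}m\Big).
\]
Then $\beta^*=\alpha e_1$ with $\alpha=\theta/(\theta+16\kappa^2)=1-O(\kappa^2)$.

The atoms are linearly independent, so $\bsup$ interpolates the sample. Let $J$ be the set of $j$ for which $\sqrt L\,v_j$ is drawn, and note that $\E|J|\le\theta$. If $e_1$ is not drawn, $\bsup=0$ and its excess risk is at most $1$. Otherwise
\[
\bsup=e_1+be_2+(b-2\kappa)\sum_{j\in J}e_j ,
\]
where $b=0$ if $e_2$ is drawn, and minimizing the norm gives $b=2\kappa|J|/(|J|+1)$ if it is not. The excess risk is then at most
\[
O(\kappa^4)+4\kappa\,\mathbf 1\{e_2\text{ not drawn}\}+4\kappa^2\theta(1+\theta)|J|/m .
\]
The probability of missing $e_1$ or $e_2$ is at most $e^{-\theta L}+e^{-L/4}=O(\kappa^4)$. This proves the first bound.

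Because $S$ is diagonal and features $3,\dots,d$ are non-negative, every $\beta\in\C$ has $\beta_j\ge0$ for $j\ge3$. Labeling $e_1$ and $e_2$ with $1$ and the other atoms with $0$ shows that $\alpha e_1+\kappa e_2\in\C$. Let $a_1$ and $a_2$ be the sample fractions of $e_1$ and $e_2$. Consider the event that $a_1\ge\theta/2$ and that exactly one draw is of the form $\sqrt L\,v_j$. Its probability is at least
\[
\theta(1-\theta/L)^{L-1}-O(1/L)\ge\theta(1-\theta)-O(\kappa).
\]
On this event, $\hat R$ is the left side of \eqref{eq:forced}, and $\hat R(\alpha e_1+\kappa e_2)\le(1+a_2)\kappa^2+O(\kappa^4)$. Lemma~\ref{lem:forced} therefore applies to every minimizer, whose excess risk is at least $p\beta_2^2/\kappa\ge(1-\theta)\kappa-O(\kappa^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $\psi=\min\{1,\sqrt{d\varepsilon},\varepsilon^{1/4}\}$. Theorem~\ref{th:upper} gives $\Phi\le1$, which suffices if $\varepsilon\ge1$ or $d\ge L$. Otherwise $\varepsilon\le\psi$ and $\rho\le2^{1/4}\psi$, so also $\Phi\le3(\rho/2+\varepsilon+16d/L)\le48(\psi+d/L)$.

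For the lower bound, by Lemma~\ref{lem:missing} it is enough to show that $\Phi$ is at least a constant times $\psi$. Let $\kappa=c_0\psi$ for a small universal $c_0$. If $\kappa<1/L$, Lemma~\ref{lem:missing} already gives $\Phi\ge\kappa/8$. If $\kappa\ge1/L$, use Lemma~\ref{lem:two} for $d=2$, and Lemma~\ref{lem:many} with $\theta=\frac12$ for $d\ge3$. In both cases
\[
\E\,\Ex(\bsup)=O(\kappa^2/d+\kappa^4)=O(c_0^2\varepsilon),\qquad\E\,\Emin\ge\kappa/64 .
\]
For small $c_0$ the first quantity is strictly below $\varepsilon$, and Lemma~\ref{lem:remote} gives $\Phi\ge\kappa/64$.

In the regime of the last claim, $\varepsilon$ and $d/L$ are both $o(\sqrt{d\varepsilon})$, so Theorem~\ref{th:upper} gives $\Phi\le(\frac12+o(1))\sqrt{d\varepsilon}$. Conversely, fix $\theta$ and set $\kappa=\sqrt{m\varepsilon}/(2\theta(1+\theta))$. Then $\kappa\to0$, $\kappa L\to\infty$ and $\kappa^4=o(\varepsilon)$. In Lemma~\ref{lem:many} the supervised excess risk is at most $\varepsilon/(1+\theta)+o(\varepsilon)$, so
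\[
\Phi\ge\Big(\frac{(1-\theta)^2}{2(1+\theta)}-o(1)\Big)\sqrt{d\varepsilon}.
\]
Letting $\theta\to0$ completes the proof.
\end{proof}

\section{Results with an Intercept and with Limited Unlabeled Data}\label{sec:practical}
The main experiments in \cite{KL} use an intercept, a labeled design of full rank and finitely many unlabeled objects. We now show that none of these restores safety on average.

\subsection{Intercept and Class Prior}
In \cite{KL} it is also proposed to exclude labelings with implausible class priors. The next result covers the case where the prior is known exactly.

\begin{theorem}\label{th:intercept}
There is a universal $c>0$ with the following property. Fix $d\ge3$ and $\varepsilon>0$. For all sufficiently large $L$ there is a finitely supported problem with $d$ features plus an intercept, and with $P(Y=1)=\frac12$, such that
\[
\E\,\Ex(\bsup)\le\varepsilon,\qquad\E\,\Emin\ge c\min\{1,\sqrt{d\varepsilon},\varepsilon^{1/4}\}.
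\]
The matrix $\X^T\X$ is invertible except with probability exponentially small in $L$. The result also holds if $\C$ is restricted to labelings with $\E\,q(X)=\frac12$.
\end{theorem}
\begin{proof}
Let $\psi$ be as above, $K=\lceil1/(c_0\psi)\rceil$ for a small universal $c_0$, $\kappa=1/K$ and $n=\lceil\sqrt L\rceil$. Limits are taken as $L\to\infty$ with $d$ and $\kappa$ fixed. Let $X=(1,\sigma Z)$, where $\sigma$ is a uniform sign independent of $Z$. The distribution of $Z$ is as follows, with $j=3,\dots,d$ and $(s,t)$ ranging over the three sign pairs other than $(1,-1)$.
\begin{center}
\begin{tabular}{lll}
\toprule
$Z$ & Probability of each value & Label\\
\midrule
$e_1/2$ & $1/2$ & $(1+\sigma)/2$\\
$e_2$ & the remainder, $\frac38-o(1)$ & fair coin\\
$\kappa^2e_j$ & $1/(8m)$ & fair coin\\
$nv_j$ & $1/(mn^2)$ & fair coin\\
$L(2s\kappa e_1+te_2+e_j)$ & $1/(mL^2)$ & fair coin\\
$Le_2$ & $(\frac3{16\kappa}-\frac{35}8)/L^2$ & fair coin\\
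\bottomrule
\end{tabular}
\end{center}
The four sign pairs contribute equally to the second moments, so $\Sigma$ is diagonal:
\[
\Sigma=\operatorname{diag}\Big(1,\ \frac18+16\kappa^2,\ \frac3{16\kappa}-o(1),\ \frac{4+\kappa^4/8}m,\dots,\frac{4+\kappa^4/8}m\Big).
\]
With the intercept $\beta_0$ listed first, $\beta^*=(\frac12,\alpha,0,\dots,0)$ and $\alpha=1/(1+128\kappa^2)$.

Let $N_j$ count the draws with $Z=nv_j$, and let $J=\{j:N_j>0\}$. Then $\E\sum_jN_j\le1$ and $P(\sum_jN_j=1)\to1/e$. With probability tending to one, the last two rows of the table do not occur in the sample. Applying the law of large numbers to the first three rows, we get $\hat R=Q+\frac18+o_P(1)$ uniformly on bounded sets, where
\[
Q(\beta)=(\beta_0-\tfrac12)^2+\tfrac18(\beta_1-1)^2+\tfrac38\beta_2^2+\frac{\kappa^4}{8m}\sum_{j\ge3}\beta_j^2+\sum_{j\ge3}N_j(v_j^T\beta)^2
\]
and $v_j^T\beta=2\kappa\beta_1-\beta_2+\beta_j$ as before.

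Consider the supervised solution. Let $A$ be the event that each of the $2d$ feature vectors from the first three rows occurs at least half as often as expected. Its complement has exponentially small probability. On $A$, the eigenvalues of $\hS$ are bounded away from zero, so $\bsup$ is bounded by \eqref{eq:basic}. Compare it with the vector that has $(\beta_0,\beta_1,\beta_2)=(\frac12,1,0)$ and $\beta_j=-2\kappa\mathbf 1\{j\in J\}$ for $j\ge3$. This gives
\[
Q(\bsup)\le\frac{\kappa^6|J|}{2m}+o_P(1).
\]
Up to $o_P(1)$, each of $(\beta_0-\frac12)^2$, $(\beta_1-1)^2$ and $\beta_2^2$ is thus at most $4\kappa^6$ at $\bsup$, and $\sum_{j\ge3}\beta_j^2\le4\kappa^2|J|$. By bounded convergence,
\[
\limsup_L\E\big[\Ex(\bsup)\mathbf 1_A\big]=O(\kappa^4+\kappa^2/m),
\]
with a universal constant. This is below $\varepsilon$ for small $c_0$.

Outside $A$, note that $2K^2\X$ is an integer matrix with entries $O(L)$. The nonzero eigenvalues of its Gram matrix are polynomially bounded in $L$, and their product is a positive integer. Their reciprocals are therefore polynomially bounded, and by \eqref{eq:basic} so is $\bsup$. The complement of $A$ contributes $o(1)$ to the expected excess risk.

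Now consider ICLS. The set $\C$ is bounded uniformly in $L$. For large $L$, its elements satisfy $|\beta_j|\le\E|Z_j|/\Sigma_{jj}\le\kappa^2/32+o(1)\le\kappa^2$ for $j\ge3$. Take the true posterior as labeling, except that $q=(1+\sigma)/2$ when $Z=e_2$. This labeling has $\E\,q(X)=\frac12$ and produces $(\frac12,\alpha,\kappa+o(1),0,\dots,0)$. When $\sum_jN_j=1$, the value of $Q$ at this point is at most $\frac{11}8\kappa^2+O(\kappa^4)+o(1)$.

So with probability at least $1/e-o(1)$, every minimizer, with or without the restriction on the prior, satisfies the conditions of Lemma~\ref{lem:forced} with $a_1=\frac18$ and $a_2=\frac38$. Its excess risk is at least $(\frac3{16\kappa}-o(1))\beta_2^2\ge\kappa/8$. Hence $\E\,\Emin\ge\kappa/24$ for large $L$.
\end{proof}

\subsection{Limited Unlabeled Data}
For a finitely supported distribution, $\C_U$ converges almost surely to $\C$ in Hausdorff distance as $U\to\infty$. As in Lemma~\ref{lem:remote}, limit points of minimizers are minimizers. By Fatou's lemma, each of our examples for $\C$ thus remains an example for $\C_U$ once $U$ is large enough, with an arbitrarily small loss in the constant. If $U$ is fixed before the distribution is chosen, the situation is worse.

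\begin{theorem}\label{th:finite}
Fix $L\ge1$ and $U\ge3$, and let ICLS use $\C_U$. For all $\varepsilon,M>0$ there is a finitely supported problem with two features and no intercept such that $\E\,\Ex(\bsup)\le\varepsilon$ and $\E\,\Ex(\bsemi)\ge M$.
\end{theorem}
\begin{proof}
Let $p,\tau>0$ be small. Give $e_1$ label $1$ and probability $1-3p$. Give each of $2e_1$, $(\tau,1)$ and $(-\tau,1)$ label $0$ and probability $p$. Take $S=\operatorname{diag}(\E_0X_1^2,1/\tau)$, so that $\beta^*=(1-O(p),0)$. As in Lemma~\ref{lem:two}, the first coordinate of $\bsup$ always lies in $[0,1]$ and the second in $[-\tau,\tau]$. With probability at least $1-3Lp$ we have $\bsup=e_1$. Hence $\E\,\Ex(\bsup)=O(Lp)$ uniformly in $\tau$. Fix $p$ so that this is below $\varepsilon$.

Consider the event that the three rare atoms each occur once among the unlabeled objects and that all other objects equal $e_1$. Its probability $\pi>0$ does not depend on $\tau$. With $N=L+U$ we then have $\X_e^T\X_e=\operatorname{diag}(N+1+2\tau^2,2)$. Throughout $\C_U$,
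\[
\beta_1\le\frac{N-1+\tau}{N+1+2\tau^2}<1 .
\]
Since $\hat R(\beta)=(1-\beta_1)^2$, ICLS maximizes $\beta_1$. This requires label $1$ for $(\tau,1)$ and label $0$ for $(-\tau,1)$, so $\beta_2=\frac12$ and the excess risk is at least $1/(4\tau)$. Choose $\tau<\pi/(4M)$ and pass to the distributions $P_\delta$ of Lemma~\ref{lem:remote}. Under these, the probability of the event and the excess risk of this solution converge to their values in the limit problem.
\end{proof}

\section{Discussion}

\subsection*{From Worst Case to Empirical Results}
Our examples do not contradict the favorable experiments in \cite{KL}. When $\hS$ is invertible, \eqref{eq:proj} shows that $\Ex(\bsemi)$ is at most $\Ex(\bsup)$ times the ratio of the extreme eigenvalues of $\Sigma^{-1}\hS$. For a fixed distribution this ratio tends to one almost surely. Large losses require a labeled sample that misrepresents the second moments, which is why our distributions depend on $L$. Note that we have not studied classification error.

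\subsection*{Robustness}
With a known feature distribution the loss is avoidable. Projecting $\bsup$ onto $\C$ in the norm $\|\cdot\|_\Sigma$ never increases the risk, by the argument of \cite{KLproj}. The estimate $\Sigma^{-1}g$ has expected excess risk at most $d/L$ for every distribution \cite{Tsybakov,MVZ}. The two roots are thus the price of using the labeled loss to choose from $\C$.

\subsection*{More Constraints}
The proof of Theorem~\ref{th:upper} applies to every closed convex subset of $\C$ that contains $\beta^*$, so the guarantee survives additional correct convex constraints. Theorem~\ref{th:intercept} shows that the most natural one, the class prior, does not improve its order for large $L$. We have not determined the sharp order with an intercept at every finite $L$, nor the leading constant of the fourth root.

\section{Conclusion}
This work determined how the one-dimensional guarantee for implicitly constrained least squares extends to more features. ICLS can be worse than the supervised classifier on average, by an unbounded factor in excess squared loss. If the feature distribution is known and $d\ge2$, a supervised excess risk of $\varepsilon$ guarantees ICLS an excess risk of order $\min\{\sqrt{d\varepsilon},\varepsilon^{1/4}\}+d/L$, capped at one, and over all distributions this cannot be improved by more than a constant factor.

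\end{document}
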